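# The Critical Robin Coefficient for Event-triggered Backstepping Control of a Reaction-Diffusion PDE: Exact for λ/ε ≤ π² and Asymptotically Sharp for Large λ/ε

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how far the condition $q>\lambda/2\varepsilon+1/2$ on the Robin coefficient can be relaxed in the observer-based event-triggered design of Rathnayake, Diagne, Espitia, and Karafyllis. Their observer, control gain, and zero-order hold are kept, and only the event times are free. For $q\le\lambda/2\varepsilon$, the controller fails in continuous time and under every constant sampling period. Nevertheless, for every $\lambda>0$ there is an interval of such $q$ on which a self-triggered rule yields global exponential stability with a minimal dwell-time. For $\lambda/\varepsilon\le\pi^2$, the set of $q$ that admit a stabilizing rule is determined exactly. As $\lambda/\varepsilon\to\infty$, the threshold is $(\kappa_*+o(1))\lambda/\varepsilon$, apart from finitely many exceptional $q$ for each $\lambda/\varepsilon$. The constant $\kappa_*$ lies in $[0.25,0.39]$ and is numerically about $0.37$. Below these thresholds, one initial condition defeats every sequence of event times. The stabilizing rule is obtained by compactness, with no estimate of its dwell-time.

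## I. Introduction

Event-triggered control (ETC) holds the input constant and refreshes it at instants selected from the evolution of the system. Most ETC designs for PDEs proceed by emulation. A feedback law that stabilizes in continuous time is fixed first. The trigger then keeps the held input close to that law while guaranteeing a minimal dwell-time. Stability is inherited from the continuous-time loop, as in the sampled-data results [5], [6], the backstepping design [7], and the recent abstract observer-based theory [8].

For finite-dimensional systems, it is known that the sampling instants are themselves a means of control. Stabilization by choosing among sampling intervals goes back at least to [9] and belongs to the theory of switched systems [10]. State-dependent sampling is developed in [11] and surveyed in [12]. An event trigger that samples less often on average than any stabilizing periodic scheme is exhibited in [13].

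For reaction-diffusion PDEs with Robin actuation and boundary sensing, Rathnayake, Diagne, Espitia, and Karafyllis [1] gave an observer-based event-triggered backstepping controller. Their control law omits the boundary value of the state, at the price of the assumption
$$q>\frac{\lambda}{2\varepsilon}+\frac12, \tag{1}$$
where $q,\lambda,\varepsilon$ are the Robin, reaction, and diffusion coefficients. For this plant, (1) is still imposed in the periodic event-triggered and performance-barrier designs [3], [4]. The collocated design [2] has an analogous restriction. The continuous-time loop is exponentially stable exactly when $q>\lambda/2\varepsilon$, so one would expect $\lambda/2\varepsilon$ to be the limit of any improvement of (1).

We show that the limit is strictly smaller. With $\Lambda=\lambda/\varepsilon$ and the controller of [1] unchanged, our contributions are the following.

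- For every $\Lambda>0$, an explicit equation defines a number $q_c(\Lambda)<\Lambda/2$. Every $q>q_c(\Lambda)$ outside a finite set admits a triggering rule with a minimal dwell-time and global exponential stability. For $q\le\Lambda/2$, neither continuous-time control nor any constant sampling period stabilizes.
- For $\Lambda\le\pi^2$, such a rule exists if and only if $q>q_c(\Lambda)$ and $q\ne\Lambda/2$.
- As $\Lambda\to\infty$, the threshold is $(\kappa_*+o(1))\Lambda$, apart from the same finite set, where $0.25\le\kappa_*\le0.39$. The leading coefficient $1/2$ in (1) can thus be lowered to $\kappa_*$, and no further.

The lower bounds cover all Zeno-free sequences of event times, including those chosen with full knowledge of the state. For a fixed $\Lambda>\pi^2$, we obtain an exact but implicit criterion and two explicit tests that need not match.

Section II describes the control loop. Section III studies what the event times can and cannot do. Section IV contains the main results, Section V evaluates the thresholds, and Section VI concludes.

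*Notation:* $\mathbb N$ includes zero. The inner product and norm of the real space $L^2(0,1)$ are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$, and $u[t]=u(\cdot,t)$. We write $a_\pm=\max\{\pm a,0\}$ and $(f*g)(t)=\int_0^tf(t-\tau)g(\tau)d\tau$. The letter $C$ denotes constants independent of the initial data, and $I_1$ is the modified Bessel function.

## II. Observer-Based Backstepping Control and Its Emulation

Let $\varepsilon,\lambda,q>0$. The plant and the observer of [1] are
$$u_t=\varepsilon u_{xx}+\lambda u,\qquad u_x(0,t)=0,\qquad u_x(1,t)+qu(1,t)=U(t), \tag{2}$$
$$\begin{gathered}\hat u_t=\varepsilon\hat u_{xx}+\lambda\hat u+p_1(x)\tilde u(0,t),\\ \hat u_x(0,t)=p_{10}\tilde u(0,t),\qquad \hat u_x(1,t)+q\hat u(1,t)=U(t),\end{gathered} \tag{3}$$
where $\tilde u=u-\hat u$, the initial data are in $L^2(0,1)$, and $p_1,p_{10}$ are the gains of [1, Prop. 1].

A *schedule* is a finite or infinite sequence $0=t_0<t_1<\cdots$ with no finite accumulation point. The input is
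$$U(t)=\langle k,\hat u[t_j]\rangle,\quad t\in[t_j,t_{j+1}),\qquad k(y)=rK(1,y)+K_x(1,y), \tag{4}$$
where
$$K(x,y)=-\Lambda x\frac{I_1\big(\sqrt{\Lambda(x^2-y^2)}\big)}{\sqrt{\Lambda(x^2-y^2)}},\qquad r=q-\frac\Lambda2. \tag{5}$$
If the schedule is finite, the last value is held forever. Each schedule gives a unique solution, continuous in $L^2(0,1)$ [1, Prop. 4].

We rescale time so that $\varepsilon=1$ and $\lambda=\Lambda$, and we set
$$\beta=\Lambda/2,\qquad \rho=-r=\beta-q.$$
By [1, Prop. 1], a bounded invertible transformation maps $\tilde u$ to a solution of the heat equation with the homogeneous boundary conditions of (2). The proof there uses only $q>0$. Hence, for some $\alpha>0$ and every input,
$$\|\tilde u[t]\|\le Ce^{-\alpha t}\|\tilde u[0]\|. \tag{6}$$
This is the only property of the observer that we use. In particular, $\hat u[0]=u[0]$ implies $\hat u=u$.

Expanding the Bessel function in (5) gives
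$$k(y)=\sum_{m\ge0}k_m\zeta^m,\qquad \zeta=\frac\beta2(1-y^2),\qquad k_m=\beta\,\frac{(\rho-1)(m+2)-\beta}{m!\,(m+2)!}. \tag{7}$$
In particular, $k(1)=-\beta\big(1+(q-\rho)/2\big)$.

### A. Spectral Description

Let $Af=f''+\Lambda f$, with $f'(0)=0$ and $f'(1)+qf(1)=0$. Its eigenfunctions and eigenvalues are $\phi_n(x)=\cos\mu_nx$ and $\sigma_n=\Lambda-\mu_n^2$, $n\in\mathbb N$. Here $\mu_n\in(n\pi,n\pi+\pi/2)$ solves $\mu_n\tan\mu_n=q$, and $\|\phi_n\|^2\ge1/2$. We write $\sigma=\sigma_0$. Since $\mu_0^2\le q$, we have $\sigma\ge2\beta-q$, which is positive when $q\le\beta$.

Integration by parts in (2) gives
$$\frac{d}{dt}\langle u[t],\phi_n\rangle=\sigma_n\langle u[t],\phi_n\rangle+\phi_n(1)U(t). \tag{8}$$
These equations define the solution for every locally bounded input, and they imply
$$\|u[t]\|\le C_T\Big(\|u[0]\|+\sup_{[0,t]}|U|\Big),\qquad 0\le t\le T. \tag{9}$$

Let $\psi_s(x)=\cosh(\sqrt{s-\Lambda}\,x)$, so that $\phi_n=\psi_{\sigma_n}$. The open-loop and closed-loop characteristic functions are
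$$\Delta_o(s)=\psi_s'(1)+q\psi_s(1),\qquad \Delta_c(s)=\sqrt s\sinh\sqrt s+r\cosh\sqrt s. \tag{10}$$
We also define
$$c_n=-\frac{\langle k,\phi_n\rangle\phi_n(1)}{\|\phi_n\|^2},\qquad \ell(t)=(e^{At}k)(1)=-\sum_{n\ge0}c_ne^{\sigma_nt},\qquad F(t)=1-\int_0^t\ell. \tag{11}$$
Two integrations by parts show that $c_n=O(n^{-2})$. Thus $\ell$ is absolutely continuous on bounded intervals, and $\ell(0)=k(1)$.

Finally, $(\mathcal Kf)(x)=f(x)-\int_0^xK(x,y)f(y)dy$ is the backstepping transformation, which is boundedly invertible.

*Proposition 1:* We have
$$\mathcal K\psi_s=\cosh(\sqrt s\,\cdot),\qquad \langle k,\psi_s\rangle=\Delta_o(s)-\Delta_c(s), \tag{12}$$
$$(s-\sigma_n)\langle\psi_s,\phi_n\rangle=\phi_n(1)\Delta_o(s), \tag{13}$$
$$c_n=\frac{\Delta_c(\sigma_n)\cos\mu_n}{\|\phi_n\|^2},\qquad \frac{\Delta_c(s)}{\Delta_o(s)}=1+\sum_{n\ge0}\frac{c_n}{s-\sigma_n}. \tag{14}$$
Moreover, $z(t):=\langle k,u[t]\rangle$ satisfies
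$$z(t)=\langle k,e^{At}u[0]\rangle+(\ell*U)(t). \tag{15}$$

*Proof:* Let $f$ be smooth with $f'(0)=0$, and let $w=\mathcal Kf$. The kernel satisfies $K_{xx}-K_{yy}=\Lambda K$, $K_y(x,0)=0$, and $K(x,x)=-\beta x$ [1, App. B]. These equations give $w''=\mathcal K(f''+\Lambda f)$, $w(0)=f(0)$, $w'(0)=0$, and
$$w'(1)+rw(1)=f'(1)+qf(1)-\langle k,f\rangle.$$
Taking $f=\psi_s$ proves (12).

The function $e^{st}\psi_s$ solves (2) with $U=e^{st}\Delta_o(s)$, so (8) gives (13). The first identity in (14) follows from (12) at $s=\sigma_n$. The second follows by expanding $\langle k,\psi_s\rangle$ with (13). Solving (8) gives (15). ∎

### B. Continuous-Time Control and Periodic Sampling

Let $b_h$ be the state at time $h>0$ for $u[0]=0$ and $U=1$. When $\hat u=u$, an event followed by a hold of length $h$ acts on the state through the compact operator
$$M(h)f=e^{Ah}f+\langle k,f\rangle b_h.$$
Let $\mathcal W$ be the set of all finite products $M(h_m)\cdots M(h_1)$, including the identity.

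When $U=z$, (15) is a Volterra equation with a unique continuous solution. We denote the corresponding state by $S(t)u[0]$.

*Proposition 2:* For every $f\in L^2(0,1)$ and $t>0$, $M(t/n)^nf\to S(t)f$ as $n\to\infty$. If $q>\beta$, then $S(t)$ is exponentially stable. If $q<\beta$, then $\Delta_c$ has exactly one nonnegative zero $s_*$, this zero is positive, and
$$S(t)f-\xi(f)e^{s_*t}\psi_*\to0\quad(t\to\infty),\qquad \xi(f)=\frac{\langle\mathcal Kf,\cosh(\sqrt{s_*}\,\cdot)\rangle}{\|\cosh(\sqrt{s_*}\,\cdot)\|^2}, \tag{16}$$
where $\psi_*=\psi_{s_*}$.

*Proof:* Let $z_n$ be the signal (15) under sampling with period $t/n$, and let $z$ be its continuous-time counterpart. Put $e_n(\tau)=\sup_{[0,\tau]}|z_n-z|$, and let $\delta_n$ be the modulus of continuity of $z$ on $[0,t]$ at $t/n$. Then
$$e_n(\tau)\le\sup_{[0,t]}|\ell|\int_0^\tau(e_n+\delta_n).$$
Gronwall's inequality and (9) give the first claim.

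The zeros of $\Delta_c$ are the eigenvalues of $w\mapsto w''$ with $w'(0)=0$ and $w'(1)+rw(1)=0$. The corresponding functions $\cosh(\sqrt s\,\cdot)$ form an orthogonal basis. At these zeros, (12) gives $S(t)\psi_s=e^{st}\psi_s$. Hence $\mathcal KS(t)\mathcal K^{-1}$ is diagonal in this basis. The nonnegative zeros solve $\sqrt s\tanh\sqrt s=\rho$, and the remaining claims follow. ∎

*Proposition 3:* If $q\le\beta$, then $S(h)$ and $M(h)$ each have an eigenvalue in $[1,\infty)$ for every $h>0$. Hence neither continuous-time control nor any constant sampling period makes all solutions converge to zero.

*Proof:* See Appendix A.

### C. Critical and Exceptional Robin Coefficients

For $0<q\le\beta$, we set $\gamma=c_0/\sigma$. By (14),
$$\gamma=\frac{\nu\sinh\nu-\rho\cosh\nu}{\nu^2J},\qquad \nu=\sqrt{\Lambda-\mu_0^2},\qquad J=\frac12\Big(\frac1{\cos\mu_0}+\frac{\sin\mu_0}{\mu_0}\Big). \tag{17}$$
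We also define the exceptional set
$$\mathcal E(\Lambda)=\{\beta\}\cup\{q\in(0,\beta):\Delta_o(s_*)=0\}.$$

*Proposition 4:* The set $\mathcal E(\Lambda)$ is finite. The equation $\gamma=1$, that is,
$$\nu\sinh\nu+(q-\Lambda/2)\cosh\nu=\nu^2J, \tag{18}$$
has exactly one solution $q=q_c(\Lambda)$ in $(0,\beta)$. For $q\in(0,\beta]$, we have $\gamma>1$ if and only if $q>q_c(\Lambda)$.

*Proof:* See Appendix B.

## III. Event-triggered Control with Free Event Times

*Definition 1:* The pair $(\Lambda,q)$ is *stabilizable by triggering* if there are a causal rule that generates the schedule from $\hat u$, and constants $\tau,C,\varrho>0$, such that all solutions of (2)–(4) satisfy
$$t_{j+1}-t_j\ge\tau,\qquad \|u[t]\|+\|\hat u[t]\|\le Ce^{-\varrho t}\big(\|u[0]\|+\|\hat u[0]\|\big). \tag{19}$$
The pair is *obstructed* if there is an initial condition $u[0]=\hat u[0]$ for which no schedule gives $\|u[t]\|\to0$.

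These properties exclude each other. The first lemma adapts a standard compactness argument for switched linear systems [9], [10].

*Lemma 1:* If $\inf_{W\in\mathcal W}\|Wf\|=0$ for every $f\in L^2(0,1)$, then $(\Lambda,q)$ is stabilizable by triggering.

*Proof:* The open sets $\{f:\|Wf\|<1/2\}$, $W\in\mathcal W$, cover $L^2(0,1)$. Finitely many of them cover the image of the closed unit ball under the compact operator $M(1)$. Composing with $M(1)$, we obtain $W_1,\dots,W_N\in\mathcal W$, each of total duration at least one, such that
$$\min_i\|W_if\|\le\tfrac12\|f\|\quad\text{for all }f. \tag{20}$$

The rule works in blocks, starting at $T_0=0$. At time $T_m$, it selects the least index $i$ that minimizes $\|W_i\hat u[T_m]\|$. It uses the hold lengths of $W_i$ as the next inter-event times, and the block ends at $T_{m+1}$. Only finitely many hold lengths occur, and the smallest is a minimal dwell-time.

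On each hold of length $h$,
$$u[t_{j+1}]=M(h)u[t_j]-\langle k,\tilde u[t_j]\rangle b_h.$$
Hence $u[T_{m+1}]$ differs from $W_i\hat u[T_m]$ by at most $C\sup_{t\ge T_m}\|\tilde u[t]\|$ in norm. Using (6), (20), and $T_m\ge m$, we get
$$\|u[T_{m+1}]\|\le\tfrac12\|u[T_m]\|+Ce^{-\alpha m}\|\tilde u[0]\|.$$
Thus $\|u[T_m]\|$ decays geometrically. The durations of the blocks and their numbers of events are bounded, so (6) and (9) give (19). ∎

When $q<\beta$, the continuous-time loop has one unstable coordinate, $\xi$. The decisive question is whether the event times can reverse its sign:
$$\xi(W\psi_*)<0\quad\text{for some }W\in\mathcal W. \tag{21}$$

*Lemma 2:* If $q>\beta$, or if $q<\beta$ and (21) holds, then $(\Lambda,q)$ is stabilizable by triggering.

*Proof:* Let $\mathcal R(f)$ be the closure of $\mathcal Wf$. If $g\in\mathcal R(f)$, then $\mathcal R(g)\subset\mathcal R(f)$. By Proposition 2, $S(t)f\in\mathcal R(f)$. By Lemma 1, it suffices to show that $0\in\mathcal R(f)$.

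If $q>\beta$, or if $q<\beta$ and $\xi(f)=0$, this follows from $S(t)f\to0$. Otherwise, we may assume $\xi(f)>0$. By (16) and (21), $g=S(t)f$ satisfies $\xi(g)>0>\xi(Wg)$ for large $t$. The trajectory from $g$ to $Wg$ is continuous and lies in $\mathcal Wg$. It therefore contains a state $g'$ with $\xi(g')=0$, and $0\in\mathcal R(g')\subset\mathcal R(f)$. ∎

*Lemma 3:* Let $q<\beta$ and $q\notin\mathcal E(\Lambda)$. If (21) fails, then $(\Lambda,q)$ is obstructed, $\gamma\le1$, and $e^{-\sigma h}F(h)\le2$ for all $h>0$.

*Proof:* Take $u[0]=\hat u[0]=\psi_*$. Under any schedule, define
$$X(t)=\frac{\langle u[t],\phi_0\rangle}{\phi_0(1)},\qquad v=\sigma X+U,\qquad d=U-z.$$
By (8), $v=\dot X$. During a hold, $\dot v=\sigma v$. An event replaces $(v,d)$ by $(v-d,0)$. Call a pair $(v,d)$ *reachable* if it occurs at some time under some schedule.

If no event follows time $t$, then (8) gives, as $h\to\infty$,
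$$e^{-\sigma h}u[t+h]\to\frac{v(t)\phi_0(1)}{\sigma\|\phi_0\|^2}\,\phi_0,\qquad e^{-\sigma h}d(t+h)\to\gamma v(t). \tag{22}$$
By (12), $\mathcal K\phi_0=\cosh(\sqrt\sigma\,\cdot)>0$, so $\xi(\phi_0)>0$. Since (21) fails, (22) forces $v\ge0$ for every reachable pair. An event may be inserted at any time, so also $d\le v$.

By (13), $(s_*-\sigma)X(0)=\Delta_o(s_*)\ne0$. By (12), $U(0)=\Delta_o(s_*)$. Hence $v(0)=s_*X(0)\neq0$, and so $v(0)$ and $X(0)$ are positive. Since $\dot X\ge0$ under every schedule, the pair $(\Lambda,q)$ is obstructed. Applying $d\le v$ and (22) to an infinite first hold gives $\gamma\le1$.

Now suppose that $\theta:=e^{-\sigma h}F(h)>2$ for some $h$. From a reachable pair $(v,d)$, we can hold for time $h$, or we can trigger an event and then hold for time $h$. The two inputs differ by the constant $d$. By (15), the resulting pairs have the form
$$e^{\sigma h}(v,\ d')\qquad\text{and}\qquad e^{\sigma h}(v-d,\ d'-\theta d). \tag{23}$$
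The constraint on the second pair gives $d'-\theta d\le v-d$, that is,
$$d'+\frac v{\theta-2}\le(\theta-1)\Big(d+\frac v{\theta-2}\Big).$$
Iterate this inequality along an infinite hold. The numbers $e^{-n\sigma h}d(t+nh)$ are bounded by (22), and $\theta-1>1$. Therefore $d\ge-v/(\theta-2)$.

Consequently, there are least constants $a\in[0,\infty)$ and $b\in[0,1]$ such that $-av\le d\le bv$ for all reachable pairs. Applying these bounds to both pairs in (23) and subtracting gives
$$-av-b(v-d)\le\theta d\le bv+a(v-d).$$
The minimality of $a$ and $b$ yields
$$a(\theta-b)\le a+b,\qquad b(\theta+a)\le a+b.$$
Adding, we get $\theta(a+b)\le2(a+b)$, so $a=b=0$.

Thus $d\equiv0$ along an infinite first hold. That solution has $U=z$, so it equals $e^{s_*t}\psi_*$. Its input $e^{s_*t}\Delta_o(s_*)$ is not constant, which is a contradiction. ∎

The next lemma is the source of our lower bounds.

*Lemma 4:* Let $q<\beta$. Suppose that $\ell=\ell_1-\ell_2$, where $\ell_1$ is absolutely continuous on bounded intervals, $\ell_2\ge0$, and
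$$\int_0^\infty\ell_2\le1,\qquad \ell_1(0)_-+\int_0^\infty(\dot\ell_1-\sigma\ell_1)_-\le\sigma. \tag{24}$$
Then $(\Lambda,q)$ is obstructed.

*Proof:* If $\langle k,\phi_0\rangle=0$, the solution from $u[0]=\hat u[0]=\phi_0$ is $e^{\sigma t}\phi_0$ under every schedule. Otherwise, take $u[0]=\hat u[0]=\phi_0/\langle k,\phi_0\rangle$ and any schedule. By (15),
$$P:=e^{\sigma t}+\ell_1*U=z+\ell_2*U,$$
and almost everywhere
$$\dot P=\sigma P+\ell_1(0)U+(\dot\ell_1-\sigma\ell_1)*U.$$

Suppose that $P(t_j)\ge1$ and $0\le U\le P(t_j)$ on $[0,t_j)$. This holds for $j=0$. The first condition in (24) gives
$$U(t_j)=P(t_j)-(\ell_2*U)(t_j)\in[0,P(t_j)].$$
The second condition then gives $\dot P\ge\sigma(P-P(t_j))$ during the next hold, so $P\ge P(t_j)$ throughout that hold. By induction, $P(t)\ge1$ for all $t$.

If $\|u[t]\|\to0$, then $z\to0$. Also $U\to0$, by (4) for an infinite schedule and by (8) for a finite one. Since $\ell_2$ is integrable, this implies $P\to0$, a contradiction. ∎

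Two further lemmas supply the decompositions needed in Lemma 4.

*Lemma 5:* If $\Lambda\ge8$ and $q<\beta$, then $e^{-\sigma t}\ell(t)_+$ is nondecreasing.

*Proof:* See Appendix C.

*Lemma 6:* Let $\Lambda\le\pi^2$ and $q<\beta$. If $\Lambda\ge4$ or $\rho\le3q/4$, then $c_n\ge0$ for all $n\ge1$. In the remaining case,
$$\sum_{n\ge1}(c_n)_-\frac{\mu_n^2}{|\sigma_n|}\le\rho-\frac{3q}4. \tag{25}$$

*Proof:* See Appendix D.

## IV. Main Results

*Theorem 1:* Every pair $(\Lambda,q)$ with $\Lambda,q>0$ is either stabilizable by triggering or obstructed. More precisely:

1. If $q>\Lambda/2$, it is stabilizable by triggering.
2. If $q\in\mathcal E(\Lambda)$, it is obstructed.
3. If $q<\Lambda/2$ and $q\notin\mathcal E(\Lambda)$, it is stabilizable by triggering when (21) holds, and obstructed otherwise. Condition (21) holds whenever
$$\gamma>1\qquad\text{or}\qquad\sup_{t\ge0}e^{-\sigma t}F(t)>2. \tag{26}$$
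4. If $\Lambda\ge8$, $q<\Lambda/2$, and $\sup_{t\ge0}F(t)\le2$, it is obstructed.

*Proof:* Parts 1 and 3 follow from Lemmas 2 and 3.

For part 2, first let $q=\beta$. Then $\Delta_c(0)=0$, and (12) shows that $u=\hat u=\psi_0$ is a stationary solution under every schedule. If instead $q<\beta$ and $\Delta_o(s_*)=0$, then $u=\hat u=e^{s_*t}\psi_*$ is a solution with $U\equiv0$ under every schedule.

For part 4, take $\ell_1=\ell_+$ and $\ell_2=\ell_-$. By Lemma 5, $\dot\ell_1-\sigma\ell_1\ge0$, and $\ell$ stays positive once it is positive. Hence $\int_0^\infty\ell_-=\sup F-1\le1$, and Lemma 4 applies. ∎

*Corollary 1:* For every $\Lambda>0$, each $q>q_c(\Lambda)$ outside the finite set $\mathcal E(\Lambda)$ gives a pair that is stabilizable by triggering. These values include a nonempty interval with right endpoint $\Lambda/2$, on which continuous-time control and all constant sampling periods fail.

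*Proof:* Combine Theorem 1 with Propositions 3 and 4. ∎

*Theorem 2:* Let $0<\Lambda\le\pi^2$. If $q>q_c(\Lambda)$ and $q\ne\Lambda/2$, then $(\Lambda,q)$ is stabilizable by triggering. For every other $q>0$, it is obstructed.

*Proof:* Theorem 1 covers $q\ge\beta$, so let $q<\beta$. Since $\mu_1>\pi$, we have $\sigma_1<0<\sigma$. Thus $q\in\mathcal E(\Lambda)$ would imply $s_*=\sigma$, and hence $\gamma=0$. Corollary 1 therefore covers all of $(q_c,\beta)$.

Now let $q\le q_c$, so that $\gamma\le1$. We verify (24), using
$$\dot\ell-\sigma\ell=\sum_{n\ge1}c_n(\mu_n^2-\mu_0^2)e^{\sigma_nt},\qquad t>0.$$

*Case 1: $\Lambda<4$ and $\rho>3q/4$.* Take $\ell_1=\ell$ and $\ell_2=0$. Since $\rho<\beta<2$, we have $\ell(0)=k(1)<0$. From $\sigma\ge2\beta-q$,
$$\sigma-\ell(0)_-\ge\rho-\frac\beta2(q-\rho)\ge\rho-(q-\rho)_+\ge\rho-\frac{3q}4.$$
By (25), the right-hand side is at least $\int_0^\infty(\dot\ell-\sigma\ell)_-$. Hence (24) holds.

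*Case 2: $\Lambda\ge4$ or $\rho\le3q/4$.* By Lemma 6, $c_n\ge0$ for $n\ge1$. Write $\ell=-\gamma\sigma e^{\sigma t}-R$, where $R(t)=\sum_{n\ge1}c_ne^{\sigma_nt}$, and take
$$\ell_1=\max\{\ell,-\sigma e^{\sigma t}\},\qquad \ell_2=\big(R-(1-\gamma)\sigma e^{\sigma t}\big)_+.$$
Then $\ell_1(0)\ge-\sigma$ and $e^{-\sigma t}\ell_1$ is nondecreasing. This gives the second condition in (24). It remains to bound $\int_0^\infty\ell_2$.

Suppose first that $\rho\ge q$. Since $R(t)\le R(0)e^{\sigma_1t}$ and $\gamma\le1$,
$$\ell_2(t)\le e^{\sigma_1t}\big(-k(1)-\sigma\big)_+.$$
Moreover, $-k(1)\le\beta\le\pi^2/2<\mu_1^2-\mu_0^2=\sigma+|\sigma_1|$. Hence $\int_0^\infty\ell_2\le1$.

Suppose next that $\rho<q$. Evaluating (14) at $s=0$ gives
$$\int_0^\infty\ell_2\le\int_0^\infty R=\frac{\Delta_c(0)}{\Delta_o(0)}-1+\gamma\le\frac{\rho}{\sqrt\Lambda\sin\sqrt\Lambda-q\cos\sqrt\Lambda}.$$
The denominator is at least $\rho$, because $q>\beta/2$ and $\sqrt\Lambda\le\pi$ give
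$$\rho+q\cos\sqrt\Lambda\le\frac\Lambda2\cos^2\frac{\sqrt\Lambda}2\le\sqrt\Lambda\sin\sqrt\Lambda.$$
Lemma 4 now applies in all cases. ∎

To state the result for large $\Lambda$, define for $Q\in[0,1]$
$$\Psi(t)=\sum_{n\ge0}\frac{t^{n/2}}{n!\,\Gamma(1+n/2)},\qquad N_Q(t)=\frac1{\sqrt{\pi t}}-Qe^{Q^2t}\operatorname{erfc}(Q\sqrt t).$$
Both functions are positive. Their Laplace transforms, for $s>0$, are $s^{-1}e^{1/\sqrt s}$ and $1/(\sqrt s+Q)$. The continuous function $\Phi_Q=\Psi-N_Q*\Psi$ therefore satisfies $\Phi_Q(0)=1$ and
$$s\int_0^\infty e^{-st}\Phi_Q(t)dt=e^{1/\sqrt s}\,\frac{\sqrt s+Q-1}{\sqrt s+Q},\qquad s>0. \tag{27}$$
We set
$$\kappa_*=\frac12\inf\Big\{Q\in[0,1]:\ \sup_{t\ge0}\Phi_Q(t)>2\Big\}. \tag{28}$$

*Theorem 3:* We have $0.25\le\kappa_*\le0.39$. For every $\delta>0$, there is $\Lambda_\delta$ such that the following hold for $\Lambda\ge\Lambda_\delta$.

1. If $q\ge(\kappa_*+\delta)\Lambda$ and $q\notin\mathcal E(\Lambda)$, then $(\Lambda,q)$ is stabilizable by triggering.
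2. If $0<q\le(\kappa_*-\delta)\Lambda$, then $(\Lambda,q)$ is obstructed.

*Proof:* *Step 1: the constant.* Comparing Laplace transforms gives
$$\Phi_Q-\Phi_{Q'}=(Q-Q')\,N_Q*N_{Q'}*\Psi.$$
Hence $\Phi_Q(t)$ is strictly increasing in $Q$ for each $t>0$.

For $Q=0.78$ and $1/\sqrt s=3.3$, the right-hand side of (27) equals $0.274\,e^{3.3}/3.574>2$. The left-hand side is an average of $\Phi_Q$, so $\kappa_*\le0.39$.

For $Q=1/2$, the Laplace transform of $1-\Phi_Q$ is
$$\frac1{\sqrt s+1/2}\sum_{n\ge3}\frac{n/2-1}{n!}\,s^{-(n+1)/2}.$$
This is the transform of a nonnegative function. Hence $\Phi_{1/2}\le1$ and $\kappa_*\ge0.25$.

*Step 2: a scaling limit.* Consider any sequence of parameters with $\beta\to\infty$, $0<q<\beta$, and $q/\beta\to Q$. We claim that
$$F(t/\beta^2)\to\Phi_Q(t)\quad\text{uniformly on bounded intervals}. \tag{29}$$
For $\beta\ge2$, (7) and $\zeta\le\beta(1-y)$ give
$$|k(y)|\le\tfrac32\beta^2e^\zeta\le3\beta^2\cosh\big(\beta(1-y)\big).$$
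The function $e^{(\beta^2+\Lambda)t}\cosh(\beta(1-y))$ is a supersolution of (2) with $U=0$. By the comparison principle, $|\ell(t)|\le3\beta^2e^{2\beta^2t}$.

Thus the functions $t\mapsto F(t/\beta^2)$ equal one at zero, and their derivatives are bounded in absolute value by $3e^{2t}$. By (14), their Laplace transforms for $s>2$ are
$$\frac{\Delta_c(\beta^2s)}{s\,\Delta_o(\beta^2s)}.$$
Since $\beta\sqrt s-\sqrt{\beta^2s-2\beta}\to1/\sqrt s$, these transforms converge to that of $\Phi_Q$. The Arzelà–Ascoli theorem, dominated convergence, and uniqueness of the Laplace transform prove (29).

*Step 3: part 1.* Suppose that part 1 fails along a sequence with $\Lambda\to\infty$. By Theorem 1, $q<\beta$ along this sequence. Passing to a subsequence, $q/\beta\to Q\in(2\kappa_*,1]$. By Step 1, $\Phi_Q(t)>2$ for some $t$. Since $0<\sigma\le2\beta$, (29) gives
$$e^{-\sigma t/\beta^2}F(t/\beta^2)\to\Phi_Q(t)>2.$$
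Hence (26) eventually holds, which contradicts Theorem 1.

*Step 4: part 2.* Suppose that part 2 fails along a sequence with $\Lambda\to\infty$. We may assume $q/\beta\to Q<2\kappa_*$. Strict monotonicity in $Q$ gives $\Phi_Q(t)<2$ for every $t$. Since (27) is negative for small $s$, there is $T$ with $\Phi_Q(T)<0$.

By (29), eventually $F<2$ on $[0,T/\beta^2]$ and $F(T/\beta^2)<1$. Thus $\ell$ is positive somewhere in this interval. By Lemma 5 it remains positive, so $F$ decreases after $T/\beta^2$. Hence $\sup F\le2$, and part 4 of Theorem 1 gives a contradiction. ∎

*Remark 1:* The condition $\gamma>1$ has a simple meaning. By (22), an event after a long hold multiplies the velocity of the first mode by approximately $1-\gamma$. If $\gamma>1$, the velocity changes sign, and a second long hold reverses $\xi$. Interrupting this motion when $\xi=0$ places the state in the stable subspace of the continuous-time loop. The rule therefore relies on the holding error, which emulation treats as a disturbance.

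*Remark 2:* The rule in Lemma 1 is self-triggered and differs from the dynamic trigger of [1]. Its dwell-time, decay rate, and overshoot are independent of the initial data, but we do not estimate them. Proposition 3 excludes constant sampling periods only, and we do not claim that every preassigned nonuniform schedule fails.

*Remark 3:* Part 1 of Theorem 1 is the expected consequence of fast sampling, as in [5], [6]. The new results concern $q<\Lambda/2$. The obstructions are properties of the gain (4), and they do not exclude stabilization of the plant by a different controller.

## V. Numerical Values

The table compares three lower limits on $q$. The value $\Lambda=2.5$ corresponds to the example in [1].

| $\Lambda$ | Assumption (1) | Continuous-time limit $\Lambda/2$ | Exact limit $q_c(\Lambda)$ from (18) |
|---|---|---|---|
| 2.5 | 1.75 | 1.25 | ≈ 1.22 |
| 5 | 3 | 2.5 | ≈ 2.27 |
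| 9 | 5 | 4.5 | ≈ 3.67 |

For instance, at $\Lambda=9$ and $q=4$, the loop is unstable in continuous time and for every constant sampling period, yet it is stabilizable by triggering. At $\Lambda=9$ and $q=3.5$, it is obstructed.

Expanding (27) gives
$$\Phi_Q(t)=\sum_{n\ge0}\frac{a_nt^{n/2}}{\Gamma(1+n/2)},\qquad a_0=1,\qquad a_n=\frac{1-n(1-Q)}{n!}-Qa_{n-1}.$$
For $Q=0.73$, $0.74$, and $0.75$, the maximum of $\Phi_Q$ is approximately $1.81$, $2.00$, and $2.24$, respectively. Hence $\kappa_*\approx0.37$. The decimal values in this section carry no certified error bounds, and no proof uses them.

## VI. Conclusion

We have studied how small the Robin coefficient can be for the observer-based backstepping controller of [1] when the event times are free. The limit always lies strictly below the stability boundary of the continuous-time loop. It is given by (18) for $\lambda/\varepsilon\le\pi^2$. It is asymptotic to $\kappa_*\lambda/\varepsilon$ for large $\lambda/\varepsilon$, with finitely many exceptional coefficients excluded for each $\lambda/\varepsilon$.

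An explicit form of (21) for every $\lambda/\varepsilon>\pi^2$ remains open. It would also be useful to quantify the dwell-time and the overshoot near the threshold.

## Appendix A: Proof of Proposition 3

For $q=\beta$, both operators fix $\psi_0$ by (12). Let $q<\beta$. Then $S(h)\psi_*=e^{s_*h}\psi_*$.

Let $N\ge1$ be the number of nonnegative $\sigma_n$, and put $\eta_n=e^{\sigma_nh}$. If $c_n=0$ for some $n<N$, then $M(h)\phi_n=\eta_n\phi_n$, and we are done. Otherwise, set
$$\chi_0(\eta)=1+\sum_{n\ge0}\frac{c_n}{\eta-\eta_n}\int_0^he^{\sigma_n\tau}d\tau,\qquad \chi(\eta)=\chi_0(\eta)\prod_{n<N}(\eta-\eta_n).$$
The function $\chi$ extends continuously to $[1,\infty)$. It is nonzero at each $\eta_n$ with $n<N$, and it is positive for large $\eta$. We show that $\chi(1)<0$ by a parity argument of the kind familiar from delayed feedback [14].

If $\sigma_{N-1}>0$, then (14) gives $\chi_0(1)=r/\Delta_o(0)$. The function $\Delta_o$ is positive on $(\sigma,\infty)$ and changes sign at each $\sigma_n$. Hence $\Delta_o(0)$ has sign $(-1)^N$, and $\chi(1)<0$.

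If $\sigma_{N-1}=0$, then $\chi(1)=hc_{N-1}\prod_{n<N-1}(1-\eta_n)$. By (14), $c_{N-1}$ has the sign of $(-1)^{N-1}r$, so again $\chi(1)<0$.

Therefore $\chi_0(\eta)=0$ for some $\eta>1$ distinct from all $\eta_n$. The function $f=(\eta-e^{Ah})^{-1}b_h$ satisfies $\langle k,f\rangle=1-\chi_0(\eta)=1$, and so $M(h)f=\eta f$. ∎

## Appendix B: Proof of Proposition 4

Parametrize $q\in(0,\beta)$ by $\eta=\sqrt{s_*}$. Then $q=\beta-\eta\tanh\eta$, and $\eta$ ranges over a bounded interval. After this substitution, $\Delta_o(\eta^2)$ is a real-analytic function of $\eta\in\mathbb R$. Its quotient by $\cosh\sqrt{\eta^2-\Lambda}$ tends to $\beta$ as $\eta\to\infty$. It therefore has finitely many zeros in any bounded interval, and $\mathcal E(\Lambda)$ is finite.

Write $\mu=\mu_0$. By (17), $\gamma-1$ has the sign of $H(q)+q-\beta$, where
$$H=\nu\tanh\nu-J\nu^2\operatorname{sech}\nu.$$
We show that $H(q)+q-\beta$ is strictly increasing, negative near $q=0$, and positive at $q=\beta$.

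We have $d\mu/dq=\cos^2\mu/(\mu+\sin\mu\cos\mu)$ and $d(\nu^2)/dq=-\cos\mu/J$. Hence
$$-\frac{dH}{dq}=\cos\mu\Big(\frac{Y_1}J-Y_2\Big)+\nu^2\operatorname{sech}\nu\,\frac{dJ}{dq},$$
where
$$Y_1=\frac12\Big(\frac{\tanh\nu}\nu+\operatorname{sech}^2\nu\Big),\qquad Y_2=\Big(1-\frac{\nu\tanh\nu}2\Big)\operatorname{sech}\nu.$$
Since $J\ge(\sec\mu+\cos\mu)/2\ge1$,
$$\frac{Y_1}J-Y_2\le\frac12\Big(\frac{\tanh\nu}\nu+(\nu-1)\operatorname{sech}\nu\Big)\le0.53.$$
Indeed, the middle expression is at most $1/2$ for $\nu\le1$, and at most $(\tanh1+2e^{-2})/2$ for $\nu\ge1$.

Since $\sin\mu/\mu$ is decreasing,
$$\frac{dJ}{dq}\le\frac{\sin\mu}{2\mu+\sin2\mu}\le\frac13.$$
For the last inequality, note that on $[0,\pi/2]$ the function $2\mu+\sin2\mu-3\sin\mu$ increases from $0$ and then decreases to $\pi-3>0$. Finally, $\cosh\nu\ge1+\nu^2/2+\nu^4/24$ gives $\nu^2\operatorname{sech}\nu\le1.11$. Therefore $dH/dq\ge-0.9$, which proves strict monotonicity.

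As $q\to0$, we have $J\to1$ and $\nu^2\to\Lambda$. The inequality $\sinh\nu/\nu\le1+(\cosh\nu-1)/3$ then gives $H(0^+)\le\Lambda/3<\beta$.

At $q=\beta$, we have $\nu^2=2\mu\tan\mu-\mu^2\ge\mu^2$. The bounds $\sinh\nu/\nu\ge1+\nu^2/6+\nu^4/120$ and $\sin\mu/\mu\le1-\mu^2/6+\mu^4/120$ give
$$\frac{\sinh\nu}\nu-J\ge\frac{(6-\mu^2)\cos\mu+4\mu\sin\mu-6}{12\cos\mu}.$$
The numerator and its derivative vanish at zero, and its second derivative is $\mu^2\cos\mu>0$. Hence $H(\beta)>0$. ∎

## Appendix C: Proof of Lemma 5

Write $\mu=\mu_0$. With $\zeta$ as in (7), the product formula for the cosine gives
$$\phi_0(y)=\cos\mu\prod_{n\ge0}(1+\vartheta_n\zeta)=\sum_{m\ge0}g_m\zeta^m,\qquad \vartheta_n=\frac2\beta\,\frac{\mu^2}{(n+\frac12)^2\pi^2-\mu^2}.$$
All $g_m$ are positive, and $g_1/g_0=\mu\tan\mu/\beta=q/\beta$. For $n\ge1$, we have $\vartheta_n\le1/(2\beta n(n+1))$. Hence $\sum_{n\ge j}\vartheta_n\le1/(2\beta j)$ for $j\ge1$.

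The number $g_m/\cos\mu$ is the $m$th elementary symmetric function of the $\vartheta_n$. Any set of $m+1$ indices contains at least $m+1-j$ indices that are at least $j$. Thus
$$(m+1-j)g_{m+1}\le\frac{g_m}{2\beta j}.$$
For $m\ge1$, take $j=\lceil m/2\rceil$, so that $4j(m+1-j)\ge m(m+2)$. Since $\beta\ge4$,
$$\frac{g_{m+1}}{g_m}\le\frac2{\beta m(m+2)}\le\frac1{(m+1)(m+2)}.$$
The final bound also holds for $m=0$ when $k_0>0$, because then $\rho>\beta/2$ and $q/\beta<1/2$.

By (7), $k_m>0$ implies $k_{m+1}/k_m\ge1/((m+1)(m+2))$. Consequently, for every $c\ge0$,
$$k_m>cg_m\quad\Longrightarrow\quad k_{m+1}>cg_{m+1}.$$
Let $f=k-c\phi_0$. If its series in $\zeta$ has a first positive coefficient, of index $m_0$, then $\zeta^{-m_0}f$ is nondecreasing in $\zeta>0$. Otherwise, $f\le0$. In either case, there is $y_0\in[0,1]$ such that $f\ge0$ on $(0,y_0)$ and $f\le0$ on $(y_0,1)$.

We now use the total positivity of one-dimensional diffusion kernels [15]. In order two, it states that the positive kernel $G_t$ of $e^{At}$ satisfies
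$$G_t(x,y)G_t(x',y')\ge G_t(x,y')G_t(x',y)\qquad(x\le x',\ y\le y',\ t>0).$$
Thus $G_t(x,y)/G_t(1,y)$ is nonincreasing in $y$, and
$$(e^{At}f)(x)\ge\frac{G_t(x,y_0)}{G_t(1,y_0)}\,(e^{At}f)(1).$$
If $(e^{At}f)(1)=\ell(t)-ce^{\sigma t}\cos\mu$ is positive at some $t>0$, then $e^{At}f$ is positive everywhere, and it remains so at all later times. Hence, once $e^{-\sigma t}\ell(t)$ exceeds a nonnegative level, it stays above that level. This proves the lemma. ∎

## Appendix D: Proof of Lemma 6

Fix $n\ge1$, and write
$$\mu=\mu_n,\qquad \omega=\sqrt{\mu^2-\Lambda},\qquad D=\mu-\omega,\qquad L=\mu+\omega.$$
Then $DL=\Lambda=2(q+\rho)$ and $0<D<\pi$. Put $\alpha_1=\arctan(q/\mu)$, $\alpha_2=\arctan(\rho/\omega)$, and $\Theta=D-\alpha_1-\alpha_2\in(-\pi,\pi)$.

We have $\mu=n\pi+\alpha_1$ and $\Delta_c(\sigma_n)=-\sqrt{\omega^2+\rho^2}\,\sin(\omega+\alpha_2)$. Hence (14) gives
$$c_n=\frac{\sqrt{\omega^2+\rho^2}\,\cos\alpha_1}{\|\phi_n\|^2}\,\sin\Theta. \tag{30}$$

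*The case $\Lambda<4$.* Here $\omega/\mu\ge\sqrt{1-4/\pi^2}>0.77$. Using $\arctan x\le x$ for $x\ge0$, we get
$$\Theta\ge\frac{2(q+\rho)}L-\frac q\mu-\frac\rho\omega=-\frac{\Lambda}{L^2\omega}\Big(\rho-\frac{q\omega}\mu\Big).$$
Also $\rho^2\le\Lambda^2/4\le\Lambda$, so $\omega^2+\rho^2\le\mu^2$. With $L\ge1.77\,n\pi$, (30) yields
$$(c_n)_-\frac{\mu^2}{\omega^2}\le\frac{2\Lambda\mu^3}{L^2\omega^3}\Big(\rho-\frac{3q}4\Big)_+\le\frac{5.6}{\pi^2n^2}\Big(\rho-\frac{3q}4\Big)_+.$$
This gives $c_n\ge0$ when $\rho\le3q/4$. Otherwise, summing over $n$ gives (25).

*The case $4\le\Lambda\le\pi^2$.* Suppose that $\Theta<0$. Choose $a\in[0,\alpha_1]$ and $b\in[0,\alpha_2]$ with $a+b=D$. Then $\beta=q+\rho>\mu\tan a+\omega\tan b$. The identity $\sin D\tan a=\cos b/\cos a-\cos D$, its counterpart for $b$, and the arithmetic–geometric mean inequality give
$$\beta\sin D>2\sqrt{\mu\omega}-L\cos D.$$
Dividing by $L$ and bounding the alternating Taylor series, we obtain
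$$\sqrt{1-D^4/\Lambda^2}<\cos D+\frac D2\sin D\le1-\frac{D^4}{24}\Big(1-\frac{D^2}{15}\Big).$$
Rearranging gives
$$\Lambda^2\Big(1-\frac{D^2}{15}\Big)\Big(1+\sqrt{1-D^4/\Lambda^2}\Big)<24. \tag{31}$$

If $D\le1$, the left-hand side is at least $16\cdot(14/15)\cdot1.9>24$.

If $1\le D<\pi$, then $\Lambda=D(2\mu-D)\ge D(2\pi-D)$. The left-hand side of (31) is therefore at least $D^2(2\pi-D)^2(1-D^2/15)$. This function is log-concave on $[1,\pi]$ and exceeds $26$ at both endpoints.

Both cases contradict (31). Hence $\Theta\ge0$, and $c_n\ge0$ by (30). ∎

## References

[1] B. Rathnayake, M. Diagne, N. Espitia, and I. Karafyllis, "Observer-based event-triggered boundary control of a class of reaction-diffusion PDEs," *IEEE Trans. Autom. Control*, vol. 67, 2022. Statement numbers refer to arXiv:2009.11936.

[2] B. Rathnayake, M. Diagne, and I. Karafyllis, "Sampled-data and event-triggered boundary control of a class of reaction-diffusion PDEs with collocated sensing and actuation," *Automatica*, vol. 137, 2022.

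[3] B. Rathnayake and M. Diagne, "Observer-based periodic event-triggered and self-triggered boundary control of a class of parabolic PDEs," arXiv:2312.01313.

[4] B. Rathnayake, M. Diagne, J. Cortés, and M. Krstic, "Performance-barrier event-triggered control of a class of reaction-diffusion PDEs," arXiv:2407.08178.

[5] H. Logemann, R. Rebarber, and S. Townley, "Stability of infinite-dimensional sampled-data systems," *Trans. Amer. Math. Soc.*, vol. 355, 2003.

[6] I. Karafyllis and M. Krstic, "Sampled-data boundary feedback control of 1-D parabolic PDEs," *Automatica*, vol. 87, 2018.

[7] N. Espitia, I. Karafyllis, and M. Krstic, "Event-triggered boundary control of constant-parameter reaction-diffusion PDEs: A small-gain approach," *Automatica*, vol. 128, 2021.

[8] N. Baloul, L. Baudouin, S. Ervedoza, T. Liard, and P. Lissy, "Observer-based event-triggered control of infinite-dimensional linear systems," arXiv:2610.37069, 2026.

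[9] D. P. Stanford, "Stability for a multi-rate sampled-data system," *SIAM J. Control Optim.*, vol. 17, 1979.

[10] Z. Sun and S. S. Ge, *Switched Linear Systems: Control and Design*. Springer, 2005.

[11] C. Fiter, L. Hetel, W. Perruquetti, and J.-P. Richard, "A state dependent sampling for linear state feedback," *Automatica*, vol. 48, pp. 1860–1867, 2012.

[12] L. Hetel et al., "Recent developments on the stability of systems with aperiodic sampling: An overview," *Automatica*, vol. 76, 2017.

[13] G. de A. Gleizer and M. Mazo Jr., "Chaos and order in event-triggered control," arXiv:2201.04462.

[14] H. Nakajima, "On analytical properties of delayed feedback control of chaos," *Phys. Lett. A*, vol. 232, 1997.

[15] S. Karlin and J. McGregor, "Coincidence probabilities," *Pacific J. Math.*, vol. 9, pp. 1141–1164, 1959.
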